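# Douglas–Rachford Equilibrium Seeking up to the Uniqueness Threshold in Aggregative Games with Heterogeneous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aggregative games in which each agent has a private strongly convex cost and pays its own price, a function of the average strategy. We ask whether semi-decentralized equilibrium seeking needs monotonicity, or only uniqueness. First, we characterize by one inequality the prices for which the equilibrium is unique for all private costs and constraints. Then, we show that the same inequality makes a single-layer, fixed-step Douglas–Rachford algorithm converge. For $N$ agents with linear prices and no shared constraint, the admissible coupling strength can exceed that of weighted monotonicity by a factor arbitrarily close to $N-1$, and never by more. Arbitrarily close to this class of games, equilibrium computation is PPAD-hard.

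## I. Introduction

### Aggregative games with heterogeneous prices

In demand response, vehicle charging and congestion control, agents interact through a price that depends on their average decision. A semi-decentralized algorithm steers them to an equilibrium by means of a coordinator that broadcasts common signals and observes only averages.

Belgioioso and Grammatico [1] derived such an algorithm from the Douglas–Rachford (DR) splitting. They tested it on a resource allocation game with costs

$$f_i(x_i,\sigma)=\tfrac{a_i}{2}\|x_i-\tilde x_i\|^2+(Q_i\sigma)^\top x_i, \tag{1}$$

where $\sigma$ is the average strategy and each agent has its own price matrix $Q_i$. Their theorem assumes monotonicity on an extended space. For (1), this means $a_i\|v\|^2+v^\top Q_is\ge0$ for all $v$ and $s$, hence $Q_i=0$. They observed convergence without that assumption, and proposed replacing it by a monotonicity condition on the game itself.

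The heterogeneous matrices in (1) suggest a different question. *Suppose that the prices guarantee a unique equilibrium whatever the agents' private preferences and constraints. Is that enough for a DR iteration to find it, and how much weaker is it than monotonicity?* With a common price the two properties coincide (Remark 1), so the question arises only with heterogeneous prices.

### Review of the available conditions

Semi-decentralized algorithms are available for strongly monotone games [2] and merely monotone games [3]. The best-response schemes in [4], [5] iterate in the aggregate space, as ours does, but use a common price matrix.

Monotonicity can be relaxed by weighting the agents, following Rosen [6]. This also covers the diagonal-dominance conditions in [7], [8], because nonsingular M-matrices are diagonally stable. Uniqueness on product sets follows from the still weaker P-function property [9, §3.5], [8]. We know of no semi-decentralized convergence theorem for heterogeneous prices under that property alone.

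For general operators, sufficient conditions for DR convergence beyond monotonicity are given in [10], and for weighted $\ell_1$ and $\ell_\infty$ norms in [11].

### Why return to the Douglas–Rachford splitting?

With step sizes $1/a_i$, the DR iteration closes on averages, much as ADMM does for sharing problems [12, §7.3]. The agents' reflected responses are nonexpansive one by one. They can therefore be combined by the triangle inequality instead of by a sum of squares. This loses nothing, because a Minkowski sum of balls is a ball.

There is a precedent in robust control. The structured singular value has a closed form for rank-one matrices and equals its diagonally scaled bound for two full blocks [13]. Weighted monotonicity plays the role of that bound here.

### Contribution of this paper

1. We give a necessary and sufficient condition for uniqueness under all private data. It allows nonlinear prices and a shared constraint on the average (Theorem 1).
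2. We prove that a DR algorithm converges under this condition, with bounds independent of $N$ (Theorem 2). Thus, in this model, every criterion that guarantees uniqueness for all private data also guarantees convergence.
3. For linear prices without a shared constraint, we show that the worst-case ratio between the uniqueness threshold and the weighted monotonicity threshold is exactly $N-1$ (Theorem 3).
4. We show that relaxing the condition by any constant factor makes the problem PPAD-hard (Theorem 4).

Our splitting differs from that in [1], and we make no claim about the algorithm given there. Proofs are in the Appendix.

### Basic notation

For $y_1,\dots,y_N\in\mathbb R^n$, we write $\boldsymbol y=\operatorname{col}(y_i)$ and $\hat y=\frac1N\sum_iy_i$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. The spectral norm is $\|\cdot\|_2$, and $(\cdot)_+=\max\{\cdot,0\}$.

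### Operator theoretic definitions

The indicator function, normal cone and projection of a closed convex set $S$ are $\iota_S$, $\mathrm N_S$ and $\operatorname{proj}_S$. The resolvent of $\mathcal A$ is $\mathrm J_{\mathcal A}=(\mathrm{Id}+\mathcal A)^{-1}$, and $\operatorname{prox}_g=\mathrm J_{\partial g}$. The resolvent $\mathrm J$ of a maximally monotone operator is firmly nonexpansive:

$$\|\mathrm Jy-\mathrm Jy'\|^2\le\langle \mathrm Jy-\mathrm Jy',y-y'\rangle .$$

Equivalently, $2\mathrm J-\mathrm{Id}$ is nonexpansive [14].

## II. Generalized aggregative games with private data

### A. Mathematical formulation

Each of $N\ge2$ agents chooses $x_i\in\mathbb R^n$ and incurs the cost $f_i(x_i,\hat x)$, where

$$f_i(x_i,\sigma)=\tfrac{a_i}{2}\|x_i\|^2+g_i(x_i)+p_i(\sigma)^\top x_i .$$

The agents share the constraint $\hat x\in K$.

**Standing Assumption 1.** The set $K$ is a nonempty polyhedron, possibly $\mathbb R^n$. For each $i$, $a_i>0$, the price $p_i:\mathbb R^n\to\mathbb R^n$ is continuous, and $g_i$ is proper, closed and convex. □

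We call $((a_i,p_i)_i,K)$ the *market* and $(g_i)_i$ the *private data*. Up to a constant, the cost (1) on a local set $\Omega_i$ corresponds to $p_i(\sigma)=Q_i\sigma$ and

$$g_i(x_i)=\iota_{\Omega_i}(x_i)-a_i\tilde x_i^\top x_i. \tag{2}$$

### B. Signals and equilibria

A *signal* is a pair $\omega=(\sigma,\nu)$ with $\sigma\in K$ and $\nu\in\mathrm N_K(\sigma)$. It consists of a forecast of the average and a charge for the shared constraint. Define the scaled price $u_i(\omega)=(p_i(\sigma)+\nu)/a_i$. The response of agent $i$ is

$$x_i(\omega)=\operatorname*{argmin}_y\ \{f_i(y,\sigma)+\nu^\top y\}=\operatorname{prox}_{g_i/a_i}(-u_i(\omega)).$$

**Definition 1.** The profile $\boldsymbol x(\omega)$ is an *$\varepsilon$-equilibrium* if $\|\hat x(\omega)-\sigma\|\le\varepsilon$. It is an *equilibrium* if $\hat x(\omega)=\sigma$. □

These are the KKT conditions of the variational generalized aggregative equilibrium in [1]. For data (2) with compact convex $\Omega_i$, an equilibrium exists under Slater's condition.

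### C. Weighted monotonicity

The part of the pseudo-gradient fixed by the market is $F=\operatorname{col}(F_i)$, with $F_i(\boldsymbol x)=a_ix_i+p_i(\hat x)$. We call the market *weighted monotone* if $\operatorname{col}(r_iF_i)$ is strictly monotone for some $r_1,\dots,r_N>0$.

## III. Uniqueness as an inequality on the aggregate space

Let us associate with each signal the vector

$$P(\omega)=2\sigma+\hat u(\omega)=2\sigma+\bar p(\sigma)+\bar c\,\nu,$$

where $\bar p=\frac1N\sum_ip_i/a_i$ and $\bar c=\frac1N\sum_i1/a_i$.

**Theorem 1.** For a given market, the following are equivalent.

(i) There is at most one equilibrium for all private data.

(ii) There is at most one equilibrium for all data (2) in which each $\Omega_i$ is a line segment or a point.

(iii) All signals $\omega=(\sigma,\nu)$ and $\omega'=(\sigma',\nu')$ with $\sigma\ne\sigma'$ satisfy

$$\frac1N\sum_{i=1}^N\|u_i(\omega')-u_i(\omega)\|<\|P(\omega')-P(\omega)\|. \tag{3}$$

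□

**Definition 2.** The *index* $q$ of a market is the least constant such that, for all pairs of signals, the left side of (3) is at most $q$ times the right side. We set $q=\infty$ if there is no such constant. □

The two sides of (3) are equal when $\sigma=\sigma'$. Hence the conditions of Theorem 1 imply $q\le1$. For linear prices and $K=\mathbb R^n$ they are equivalent to $q<1$, by compactness of the unit sphere.

**Remark 1 (Common price).** Let $p_i=p$ for all $i$, and put $s=\sigma'-\sigma$. Squaring (3) gives

$$\|s\|^2+\bar c\,s^\top\big(p(\sigma')-p(\sigma)+\nu'-\nu\big)>0.$$

The worst case is $\nu=\nu'=0$. Since $\min\{\frac1N\sum_ia_i\|v_i\|^2:\hat v=s\}=\|s\|^2/\bar c$, condition (iii) is then exactly strict monotonicity of $F$ on $\{\boldsymbol x:\hat x\in K\}$. □

Shared constraints also force some monotonicity. Part (ii) below explains why we let them act only on the average.

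**Proposition 1.**

(i) Let $q\le1$, let $\hat x,\hat x'\in K$, and let $e\in\mathrm N_K(\hat x')$ be a unit vector orthogonal to every $x_i'-x_i$. Then $\langle F(\boldsymbol x')-F(\boldsymbol x),\boldsymbol x'-\boldsymbol x\rangle\ge0$.

(ii) Replace $\hat x\in K$ by one scalar constraint $\sum_iA_ix_i\le b$. The variational equilibrium is unique, when it exists, for all $(g_i,A_i)_i$ and $b$ if and only if $F$ is strictly monotone. □

## IV. Semi-decentralized equilibrium seeking without monotonicity

### A. Douglas–Rachford operator splitting

**Lemma 1.** Let $q\le1$. Then $P$ is a bijection from the signals onto $\mathbb R^n$, and evaluating $P^{-1}$ amounts to solving a strongly monotone variational inequality on $K$. For all private data, the map

$$T(z)=z+2\big(\hat x(\omega)-\sigma\big),\qquad \omega=(\sigma,\nu)=P^{-1}(z),$$

is $q$-Lipschitz. □

The equilibria are the zeros of $\mathcal A+\mathcal B$, where

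$$\mathcal A(\boldsymbol x)=\prod_i\tfrac1{a_i}\partial g_i(x_i),\qquad \mathcal B(\boldsymbol x)=\{\operatorname{col}(x_i+u_i(\hat x,\nu)):\nu\in\mathrm N_K(\hat x)\}.$$

The operator $\mathcal B$ need not be monotone, but its resolvent is well defined when $q\le1$. Indeed, $\boldsymbol y\in\mathrm J_{\mathcal B}(\boldsymbol w)$ means that $w_i=2y_i+u_i(\omega)$ for a signal $\omega=(\hat y,\nu)$. Averaging gives $\omega=P^{-1}(\hat w)$, which determines $\boldsymbol y$. Moreover, $\mathrm J_{\mathcal A}(2\boldsymbol y-\boldsymbol w)=\boldsymbol x(\omega)$.

The relaxed DR step is therefore $\boldsymbol w^+=\boldsymbol w+\theta(\boldsymbol x(\omega)-\boldsymbol y)$. Only its average $z=\hat w$ has to be stored.

### B. Semi-decentralized algorithm

> **Algorithm 1: Douglas–Rachford on the aggregate space**
>
> **Initialization:** Choose $z^0\in\mathbb R^n$ and $\theta\in(0,2]$.
>
> **For** $k=0,1,\dots$:
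>
> 1. The coordinator broadcasts $(\sigma^k,\nu^k)=P^{-1}(z^k)$.
> 2. Each agent computes $x_i^k=\operatorname{argmin}_y\{f_i(y,\sigma^k)+y^\top\nu^k\}$.
> 3. The coordinator receives $\hat x^k$ and sets $z^{k+1}=z^k+\theta(\hat x^k-\sigma^k)$.

**Communications.** Each iteration takes one round. The coordinator needs $K$ and the averages $\bar p$ and $\bar c$, but not the private data or the value of $q$. For linear prices, $\bar p$ is one $n\times n$ matrix, which can be collected once. If also $K=\mathbb R^n$, Step 1 is a linear solve.

**Theorem 2.** Let $q\le1$, which holds in particular under the conditions of Theorem 1. Suppose that an equilibrium exists, which is automatic if $q<1$. Let $\rho$ be the distance from $z^0$ to the set of fixed points of $T$.

(i) For every $\theta\in(0,2)$, the sequence $\boldsymbol x^k$ converges to an equilibrium, and

$$\|\hat x^k-\sigma^k\|\le\frac{\rho}{\sqrt{\theta(2-\theta)(k+1)}}.$$

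(ii) If $q<1$ and $\theta=2$, then $\frac1N\sum_i\|x_i^k-x_i^*\|\le q^{k+1}\rho$, where $\boldsymbol x^*$ is the equilibrium.

(iii) Suppose that the coordinator knows a bound $D\ge\rho$ and chooses $z^k$ by the inscribed ellipsoid method [15]. For $\varepsilon\le D/2$, it reaches an $\varepsilon$-equilibrium in $O(n\log(D/\varepsilon))$ rounds. □

**Remark 2 (Nash equilibria).** Let $p_i(\sigma)=Q_i\sigma$ with $Q_i+Q_i^\top\succeq0$. The KKT conditions of a variational Nash equilibrium contain the additional term $Q_i^\top x_i/N$. Replace $\operatorname{prox}_{g_i/a_i}$ by the resolvent of the maximally monotone operator $(\partial g_i+Q_i^\top/N)/a_i$. The proofs of Theorem 2 and of (iii)⇒(i) in Theorem 1 use only firm nonexpansiveness. Both results therefore hold for variational Nash equilibria as well. □

## V. Resource allocation game

### A. Two thresholds

Let $K=\mathbb R^n$ and $p_i(\sigma)=tQ_i\sigma$, where $t>0$ is the coupling strength. Put

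$$B_i=\frac{Q_i}{Na_i},\qquad B=\sum_iB_i,\qquad C_t=B+\frac2tI .$$

Condition (3) becomes

$$\sum_i\|B_is\|<\|C_ts\|\qquad\text{for all }s\ne0. \tag{4}$$

Weighted monotonicity is the same condition with a quadratic mean in place of an arithmetic mean.

**Lemma 2.** The market is weighted monotone if and only if there are $\pi_i>0$ with $\sum_i\pi_i=1$ and

$$\sum_i\frac{\|B_is\|^2}{\pi_i}<\|C_ts\|^2\qquad\text{for all }s\ne0. \tag{5}$$

In that case, every nonzero matrix $S$ with $n$ rows satisfies

$$\sum_i\|B_iS\|<\|C_tS\|. \tag{6}$$

Each of (4) and (5) remains true when $t$ decreases. □

Let $t_{\rm u}$ and $t_{\rm m}$ be the suprema of the values of $t$ for which (4) holds and for which the market is weighted monotone, respectively. With $\theta=2$, Algorithm 1 converges linearly for all $t<t_{\rm u}$.

As an example, take $N=3$, $n=2$ and $a_i=1$, and let the $Q_i$ be the orthogonal projections onto three lines $60^\circ$ apart. Then $B=I/2$ and $\max_{\|s\|=1}\sum_i\|B_is\|=2/3$, so $t_{\rm u}=12$. Condition (5) with $\pi_i=1/3$ and condition (6) with $S=I$ both read $1/\sqrt2<1/2+2/t$. Hence $t_{\rm m}=4(1+\sqrt2)\approx9.66$.

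**Theorem 3.** In every dimension and for every $N\ge2$,

$$t_{\rm m}\le t_{\rm u}\le(N-1)\,t_{\rm m}.$$

For each $N$, the constant $N-1$ is the best possible, already for $n=2$, $a_i=1$ and symmetric positive semidefinite matrices $Q_i$. □

The extremal examples use prices on widely separated scales. In any one direction $s$, essentially one agent uses up the slack in (4), whereas fixed weights must reserve that slack for $N-1$ agents at once.

**Remark 3 (Nonlinear prices).** With nonlinear prices, no finite ratio holds even for two agents. If $n=1$ and all $p_i$ are nondecreasing, no increment $u_i(\omega')-u_i(\omega)$ has sign opposite to $\sigma'-\sigma$, so (3) holds. Now take $N=2$, $a_i=1$, $p_1(\sigma)=t\max\{\sigma,0\}$ and $p_2(\sigma)=t\min\{\sigma,0\}$. Applying (5) on each half-line shows that weighted monotonicity requires $\pi_1,\pi_2>t^2/(t+4)^2$. This is impossible for $t\ge10$. □

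### B. Beyond the threshold

The bound $q\le1$ also limits what other algorithms can achieve.

**Theorem 4.** Fix $q_0>1$. It is PPAD-hard to find an $\varepsilon$-equilibrium, with $1/\varepsilon$ polynomial in $n$, in games with costs (1) and index at most $q_0$. This holds even with $K=\mathbb R^n$, $N=2$, $a_i=1$, polytopes $\Omega_i$, and symmetric positive definite matrices $Q_i$. □

Replicating both agents equally changes neither the index nor the average response. The result therefore holds for every even $N$.

## VI. Conclusion and outlook

When agents with strongly convex costs interact through individual prices, uniqueness for all private data suffices for a semi-decentralized DR iteration to converge. This requirement can be far weaker than monotonicity, even with the best weights. It cannot be relaxed by a constant factor without admitting PPAD-hard games.

Our argument uses a scalar curvature bound for each agent and a shared constraint on the same average that enters the prices. We leave open the cases of matrix-valued curvature bounds and of known, unequal constraint weights, which occur in the numerical study of [1].

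## Appendix

### Proof of Theorem 1

Let $R_i=2\operatorname{prox}_{g_i/a_i}-\mathrm{Id}$, which is nonexpansive. Every signal satisfies

$$P(\omega)+2\big(\hat x(\omega)-\sigma\big)=\frac1N\sum_iR_i(-u_i(\omega)), \tag{7}$$

since both sides equal $2\hat x(\omega)+\hat u(\omega)$.

(iii)⇒(i). Let $\omega,\omega'$ produce equilibria $\boldsymbol x,\boldsymbol x'$. By (7),

$$\|P(\omega')-P(\omega)\|\le\frac1N\sum_i\|u_i(\omega')-u_i(\omega)\|,$$

so (3) forces $\sigma=\sigma'$. Firm nonexpansiveness then gives

$$a_i\|x_i'-x_i\|^2\le-\langle\nu'-\nu,x_i'-x_i\rangle.$$

The right sides sum to zero because $\hat x=\hat x'$. Hence $\boldsymbol x=\boldsymbol x'$.

(i)⇒(ii) is immediate.

(ii)⇒(iii). Suppose that (3) fails for some signals with $s=\sigma'-\sigma\ne0$. Put $d_i=u_i(\omega')-u_i(\omega)$ and $r=\frac1N\sum_i\|d_i\|$, so that $r\ge\|2s+\hat d\|$. We have $r>0$, since otherwise $s=0$. Define

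$$e=\frac{2s+\hat d}{r},\qquad v_i=\frac{\|d_i\|e-d_i}{2}.$$

Then $\|e\|\le1$, $\hat v=s$, and

$$\langle v_i,v_i+d_i\rangle=\tfrac14\|d_i\|^2(\|e\|^2-1)\le0. \tag{8}$$

In (2), take $\Omega_i=[\sigma,\sigma+v_i]$ and $\tilde x_i=\sigma+u_i(\omega)$. The response to $\omega$ is $\operatorname{proj}_{\Omega_i}(\sigma)=\sigma$. The response to $\omega'$ is $\operatorname{proj}_{\Omega_i}(\sigma-d_i)$, which equals $\sigma+v_i$ by (8). The two profiles have averages $\sigma$ and $\sigma'$, so they are distinct equilibria. ∎

### Proof of Proposition 1

(i) Let $v_i=x_i'-x_i$, and consider the signals $(\hat x,0)$ and $(\hat x',re)$ with $r>0$. The increments of the scaled prices are $d_i=(p_i(\hat x')-p_i(\hat x)+re)/a_i$. The triangle inequality and $q\le1$ give

$$\sum_i\big(\|2v_i+d_i\|-\|d_i\|\big)\ge0 .$$

Since $v_i\perp e$, as $r\to\infty$ we have

$$r\big(\|2v_i+d_i\|-\|d_i\|\big)=\frac{4r\langle v_i,v_i+d_i\rangle}{\|2v_i+d_i\|+\|d_i\|}\longrightarrow2\langle F_i(\boldsymbol x')-F_i(\boldsymbol x),v_i\rangle .$$

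Summing over $i$ proves the claim.

(ii) Sufficiency follows by adding the variational inequalities of two solutions. Conversely, let $\boldsymbol x\ne\boldsymbol x'$ satisfy $\langle F(\boldsymbol x)-F(\boldsymbol x'),\boldsymbol x-\boldsymbol x'\rangle\le0$. Choose balls $\Omega_i$ containing $x_i$ and $x_i'$, and set

$$g_i(y)=\iota_{\Omega_i}(y)-F_i(\boldsymbol x)^\top y,\qquad A_i^\top=F_i(\boldsymbol x)-F_i(\boldsymbol x'),\qquad b=\sum_iA_ix_i'.$$

Both profiles are feasible. They satisfy the KKT conditions with multipliers $0$ and $1$, respectively. ∎

### Proof of Lemma 1

Take signals $(\sigma,0)$ and $(\sigma',0)$, and put $s=\sigma'-\sigma$ and $d=\bar p(\sigma')-\bar p(\sigma)$. From $q\le1$ we get $\|d\|\le\|2s+d\|$, that is, $\langle2s+d,s\rangle\ge\|s\|^2$. Thus $2\,\mathrm{Id}+\bar p$ is strongly monotone on $K$.

A variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [9, Th. 2.3.3]. For each $z$, there is therefore exactly one $\sigma\in K$ with $z-2\sigma-\bar p(\sigma)\in\mathrm N_K(\sigma)$. The equation $P(\sigma,\nu)=z$ then determines $\nu$.

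Finally, (7) gives

$$\|T(z')-T(z)\|\le\frac1N\sum_i\|u_i(\omega')-u_i(\omega)\|\le q\|z'-z\|.\qquad∎$$

### Proof of Theorem 2

The fixed points of $T$ are the vectors $P(\omega)$ with $\hat x(\omega)=\sigma$. Algorithm 1 reads

$$z^{k+1}=(1-\tfrac\theta2)z^k+\tfrac\theta2T(z^k).$$

For a fixed point $z^*$ with equilibrium $\boldsymbol x^*$, nonexpansiveness of the proximal maps and Definition 2 give

$$\frac1N\sum_i\|x_i^k-x_i^*\|\le q\|z^k-z^*\|. \tag{9}$$

(i) By the Krasnosel'skiĭ–Mann theorem [14, §5.2], the averaged iterates of a nonexpansive map on $\mathbb R^n$ converge to a fixed point whenever one exists. Together with (9), this proves convergence of $\boldsymbol x^k$. Expanding the square gives, for every fixed point $z^*$,

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\theta(2-\theta)\|\hat x^k-\sigma^k\|^2 .$$

The iteration map is nonexpansive, so $\theta\|\hat x^k-\sigma^k\|=\|z^{k+1}-z^k\|$ is nonincreasing. Summing the inequalities proves the rate.

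(ii) Here $z^{k+1}=T(z^k)$ and $T$ is a $q$-contraction. Apply Banach's fixed-point theorem and (9).

(iii) For a nonexpansive self-map of a Euclidean ball of radius $D$ in $\mathbb R^n$, the method in [15] finds a point with fixed-point residual at most $\delta$ in $O(n\log(D/\delta))$ evaluations. Apply it to $\operatorname{proj}_{\mathbb B}\circ T$, where $\mathbb B$ is the ball with center $z^0$ and radius $D$. Each evaluation takes one round.

Let $z\in\mathbb B$ be the output, $y=\operatorname{proj}_{\mathbb B}T(z)$, and $z^*\in\mathbb B$ a fixed point of $T$. Then $\|y-z\|\le\delta$, and

$$\|T(z)-y\|^2\le\|T(z)-z^*\|^2-\|y-z^*\|^2\le\|z-z^*\|^2-\|y-z^*\|^2\le4D\delta .$$

With $\delta=\varepsilon^2/(4D)$ we obtain $\|T(z)-z\|\le2\varepsilon$. Hence $P^{-1}(z)$ produces an $\varepsilon$-equilibrium. ∎

### Proof of Lemma 2

Scale the weights so that the numbers $\pi_i=1/(r_ia_i)$ sum to one. For an increment $\boldsymbol v$, put $s=\sum_iv_i$ and $w_i=\frac2tv_i+B_is$. The quadratic form of $\operatorname{col}(r_iF_i)$ is

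$$\sum_i\frac{\|v_i\|^2+t\langle v_i,B_is\rangle}{\pi_i}=\frac{t^2}{4}\sum_i\frac{\|w_i\|^2-\|B_is\|^2}{\pi_i}.$$

It is positive if $s=0$ and $\boldsymbol v\ne0$. For fixed $s\neq0$, the $w_i$ range over all tuples with sum $C_ts$. The minimum of $\sum_i\|w_i\|^2/\pi_i$ over these tuples is $\|C_ts\|^2$, attained at $w_i=\pi_iC_ts$. This proves the equivalence with (5).

Summing (5) over the columns of $S$ and applying the Cauchy–Schwarz inequality gives (6).

Either of (4) and (5) implies $\|Bs\|<\|C_ts\|$. The convex function $\beta\mapsto\|Bs+\beta s\|$ is therefore increasing for $\beta\ge2/t$, which proves the last claim. ∎

### Proof of Theorem 3

Since (6) contains (4), we have $t_{\rm m}\le t_{\rm u}$. The rest of the proof has two parts.

**(1) Upper bound.** Assume (4) at $t$. We prove (5) at $t/(N-1)$.

We use Yuan's lemma [16]: if two real quadratic forms satisfy $\max\{\phi_1,\phi_2\}\ge0$ everywhere, then some convex combination of them is positive semidefinite. If the maximum is positive away from the origin, the combination can be taken positive definite, by first subtracting a small multiple of the squared norm from both forms. By continuity, both coefficients can then be taken positive.

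By (4), $C_t$ is invertible. Fix $i$. For $(w_1,w_2)\in\mathbb R^{2n}$, set $s=C_t^{-1}(w_1+w_2)$ and

$$\phi_1=\|w_1\|^2-\|B_is\|^2,\qquad\phi_2=\|w_2\|^2-\|(B-B_i)s\|^2 .$$

If both forms are nonpositive, then $\|C_ts\|\le\|w_1\|+\|w_2\|\le\sum_j\|B_js\|$. This forces $s=0$, and then $w_1=w_2=0$. Hence $\phi_1/\tau_i+\phi_2/(1-\tau_i)$ is positive definite for some $\tau_i\in(0,1)$.

Now fix $s\ne0$, and write $b_i=B_is$, $b=Bs$ and $c=C_ts$. Evaluating at $(w_1,w_2)=(\tau_ic,(1-\tau_i)c)$ gives

$$\frac{\|b_i\|^2}{\tau_i}+\frac{\|b-b_i\|^2}{1-\tau_i}<\|c\|^2 .$$

After multiplication by $1-\tau_i$, this becomes

$$\frac{\|b_i\|^2}{\tau_i}+\tau_i\|c\|^2<\|c\|^2-\|b\|^2+2\langle b,b_i\rangle .$$

Let $\tau=\sum_i\tau_i$ and $\pi_i=\tau_i/\tau$. These numbers do not depend on $s$. Put $X=(\sum_i\|b_i\|^2/\pi_i)^{1/2}$. Summing over $i$ yields

$$2X\|c\|\le\frac{X^2}{\tau}+\tau\|c\|^2<N\|c\|^2-(N-2)\|b\|^2 .$$

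Using $\|b\|^2\ge2\|b\|\|c\|-\|c\|^2$ and dividing by $2\|c\|$, we obtain

$$X<(N-1)\|c\|-(N-2)\|b\|\le\|(N-1)c-(N-2)b\|=\|C_{t/(N-1)}s\| .$$

This is (5) at $t/(N-1)$.

**(2) Sharpness.** Fix $L>1$. We will choose $h>0$ small and then $\kappa>0$ large. Let $H=\operatorname{diag}(1,h^2)$, and define

$$\alpha_j=L^j,\quad c_j=(\alpha_j,-h)^\top,\quad B_j=2c_jc_j^\top\quad(j<N),\qquad B_N=\kappa H .$$

With $a_i=1$, the matrices $Q_i=NB_i$ are symmetric and positive semidefinite. For a nonzero vector or matrix $S$ with two rows, put

$$\Delta(S)=\sum_{j<N}\big(\|B_jS\|\|HS\|-\langle B_jS,HS\rangle\big).$$

The inequality $\|C_tS\|\ge\langle C_tS,HS\rangle/\|HS\|$ gives

$$\|C_tS\|-\sum_{i=1}^N\|B_iS\|\ \ge\ \frac{\frac2t\langle S,HS\rangle-\Delta(S)}{\|HS\|}. \tag{10}$$

The right side does not depend on $\kappa$. The left side converges to it as $\kappa\to\infty$, because $\|\kappa Y+Z\|-\kappa\|Y\|\to\langle Y,Z\rangle/\|Y\|$ for $Y\ne0$.

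*Lower bound on $t_{\rm u}$.* By homogeneity, it suffices to check (4) for $s=(\xi_1,\xi_2/h)^\top$ with $\xi_1^2+\xi_2^2=1$ and $\xi_1\ge0$. For such $s$,

$$B_js=2(\alpha_j\xi_1-\xi_2)c_j,\qquad Hs=(\xi_1,h\xi_2)^\top,\qquad\langle s,Hs\rangle=1 .$$

As $h\to0$, uniformly in $\xi$,

$$\Delta(s)\longrightarrow\sum_{j<N}4\alpha_j\xi_1(\xi_2-\alpha_j\xi_1)_+ .$$

A nonzero term has $\alpha_j\xi_1<\xi_2\le1$. The last nonzero term is at most $\xi_2^2\le1$. The earlier ones sum to at most $4(L^{-1}+L^{-2}+\cdots)=4/(L-1)$.

For small $h$, we thus have $\Delta(s)<1+5/(L-1)$ for all these $s$. By (10), for every $\kappa$,

$$t_{\rm u}\ge\frac{2(L-1)}{L+4}.$$

*Upper bound on $t_{\rm m}$.* Take $S=\operatorname{diag}(1,\sqrt L/h)$. Then $\langle S,HS\rangle=1+L$ and, as $h\to0$,

$$\Delta(S)\longrightarrow\sum_{j<N}2\alpha_j\Big(\sqrt{\alpha_j^2+L}-\alpha_j\Big)\ge(N-1)\big(L-\tfrac14\big).$$

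Here we used $\alpha_j\ge L$ and $\sqrt{1+y}\ge1+y/2-y^2/8$ for $y\ge0$. Hence $\Delta(S)>(N-1)(L-1)$ for small $h$.

Fix $h$ small enough for both estimates. The right side of (10) is then negative at

$$t'=\frac{2(L+1)}{(N-1)(L-1)} .$$

For large $\kappa$, the left side is negative too. So (6) fails at $t'$, and Lemma 2 gives $t_{\rm m}\le t'$. Therefore

$$\frac{t_{\rm u}}{t_{\rm m}}\ge(N-1)\frac{(L-1)^2}{(L+1)(L+4)},$$

which tends to $N-1$ as $L\to\infty$. ∎

### Proof of Theorem 4

By [17], there is a constant $c>0$ such that finding an $m^{-c}$-approximate Nash equilibrium of a bimatrix game with payoffs $U,V\in[0,1]^{m\times m}$ is PPAD-hard. Given such a game, let $\Sigma\subset\mathbb R^{2m}$ be the product of its two strategy simplices.

Fix a rational $\eta\in(0,1)$ with $(10+\eta)/(10-\eta)\le q_0$, and set

$$W=\frac\eta m\begin{bmatrix}0&U\\V^\top&0\end{bmatrix},\qquad B_1=\begin{bmatrix}4I&3I+W^\top\\3I+W&4I\end{bmatrix},\qquad B_2=\begin{bmatrix}4I&-3I\\-3I&4I\end{bmatrix}.$$

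Take $n=4m$, $a_i=1$, $\tilde x_i=0$, $Q_i=2B_i$, and

$$\Omega_1=\{(\xi,-3\xi):\xi\in\Sigma\},\qquad\Omega_2=\{(\zeta,3\zeta):\zeta\in\Sigma\}.$$

If $W=0$, each $B_i$ has eigenvalues $1$ and $7$, and $2I+B_1+B_2=10I$. In that case $\|B_1s\|^2+\|B_2s\|^2=50\|s\|^2$, so $\|B_1s\|+\|B_2s\|\le10\|s\|$. In general $\|W\|_2\le\eta$. Both price matrices are therefore positive definite, and $q\le(10+\eta)/(10-\eta)\le q_0$.

Consider an $\varepsilon$-equilibrium with forecast $\sigma$, parametrized by $(\xi,\zeta)$. Up to errors of norm $O(\varepsilon)$, with absolute constants, we may replace $\sigma$ by

$$\hat x=\tfrac12\big(\xi+\zeta,\ 3(\zeta-\xi)\big)$$

in the agents' gradients. With respect to $\xi$ and $\zeta$, these gradients are

$$G_1=32(\xi-\zeta)+3W^\top(\zeta-\xi)-3W(\xi+\zeta)+O(\varepsilon),\qquad G_2=32(\zeta-\xi)+O(\varepsilon).$$

Optimality for agent 2 gives $\langle G_2,\xi-\zeta\rangle\ge0$, so $\|\xi-\zeta\|=O(\varepsilon)$. Thus $G_1=-6W\xi+O(\varepsilon)$. Since $\Sigma$ has diameter at most $2$, optimality for agent 1 gives

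$$\langle W\xi,\xi'-\xi\rangle\le O(\varepsilon)\qquad\text{for all }\xi'\in\Sigma .$$

Varying one simplex at a time shows that $\xi$ is an $O(m\varepsilon/\eta)$-approximate Nash equilibrium of $(U,V)$. It remains to take $\varepsilon$ to be a small constant multiple of $\eta\,m^{-c-1}$. ∎
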